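\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathtools,enumerate}

\newcommand{\R}{\mathbb R}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\LARGE On regularized quadratic functions whose global minimizers are characterized by a matrix inequality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf Abstract}
A stationary point of a quadratic function with cubic regularization is a global minimizer exactly when a shift of the matrix of the quadratic term is positive semidefinite.
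In this paper, we determine all the regularizers with this property among the twice continuously differentiable functions of $n \ge 2$ variables with superquadratic growth.
First, we prove that they are those that are locally uniform limits of functions $q + \sum_j \max\{p_j,0\}$, where $q$ is a quadratic and the $p_j$ are strictly convex quadratics defining pairwise nested or disjoint open ellipsoids.
Then, for regularizers that are also real analytic outside the origin, we prove that larger tests give nothing more: if global optimality is described at every point by a linear matrix inequality in the data, of any size and without auxiliary variables, then it is described by a single $n \times n$ shift.
We also list the homogeneous and the polynomial members of the class. They include cubic models with a nonzero third-order tensor.

\section{Introduction}\label{sec:introduction}
The subject of this paper is the recognition of the global solutions of the problem
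\begin{equation}\label{model}
\min_{s \in \R^n}\ m(s) := c^T s + \frac 1 2 s^T Q s + r(s),
\end{equation}
where the data are a vector $c$ and a symmetric matrix $Q$. We always assume that $n \ge 2$ and that $r$ is a \emph{regularizer}, by which we mean a twice continuously differentiable function on $\R^n$ such that $r(s)/\norm s^2 \to +\infty$ as the Euclidean norm $\norm s$ tends to infinity.
Convexity is not required, so that $r$ may contain the higher-order terms of a Taylor model.

The best known case is $r(s) = \frac 1 3 \sigma \norm s^3$, which gives the subproblem of cubic regularization methods~\cite{griewank,nesterov,cartis}. Here, a stationary point $\bar s$ is a global minimizer if and only if
\begin{equation}\label{classical}
Q + \sigma \norm{\bar s} I \succeq 0.
\end{equation}
Conditions of this type go back to the trust-region subproblem~\cite{gay,more} and also hold for the other powers of the norm with exponent larger than two~\cite{gould,hsia}.
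They are the basis of the global solvers for these non-convex problems.
Moreover, Cristofari, Dehghan Niri and Lucidi~\cite{cristofari}, building on~\cite{lucidi}, showed that a direction violating~\eqref{classical} can be turned into a better point by an explicit formula, which in the main case is a reflection.

For other regularizers, the known necessary conditions and sufficient conditions usually differ.
For third-order models with quartic regularization, Cartis and Zhu~\cite{zhu} obtained one condition of each kind. Both have the form $Q + M \succeq 0$, with different matrices $M$, and they are equivalent when the regularization parameter is large with respect to the data.
In the constrained setting, semidefinite relaxations are exact for an ellipsoid with disjoint ellipsoidal hollows~\cite{yang} and, more generally, for non-intersecting quadratic constraints~\cite{joyce,arima}. A necessary and sufficient condition for two homogeneous constraints is given in~\cite{argue}, and a survey can be found in~\cite{xia}.

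All these results start from a prescribed algebraic form. Here we take the opposite point of view and ask for which functions $r$ an exact condition exists at all.
To the best of our knowledge, this question has not been answered in the literature. We prove the following.
\begin{enumerate}[(i)]
\item A necessary and sufficient condition $Q + M(\bar s) \succeq 0$ exists at every point if and only if $r$ is a limit of quadratics plus exact penalty terms for non-crossing ellipsoids (Theorem~\ref{th:main}). Thus, the non-intersection property that is sufficient in~\cite{yang,joyce,arima} has a counterpart for regularizers that is also necessary. The reflection step of~\cite{cristofari} extends to this class (Corollary~\ref{cor:escape}).
\item If $r$ is real analytic outside the origin, then linear matrix inequalities in $(c,Q)$, of any size and with coefficients depending arbitrarily on $\bar s$, do not enlarge the class (Theorem~\ref{th:lmi}).
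\item The positively homogeneous and the polynomial members of the class can be written explicitly (Corollaries~\ref{cor:homogeneous} and~\ref{cor:polynomial}).
\end{enumerate}

Section~\ref{sec:characterization} contains the characterization in~(i) and the homogeneous case.
In Section~\ref{sec:lmi} we treat general matrix inequalities and polynomials, and we discuss an algorithmic consequence.
Section~\ref{sec:conclusions} summarizes what remains open.

\section{Regularizers with an eigenvalue test}\label{sec:characterization}
A point $x \in \R^n$ is stationary for problem~\eqref{model} exactly when $c = -Qx - \nabla r(x)$. So, once $x$ is fixed, its global optimality is a property of $Q$ alone.

\begin{definition}
We denote by $G(x)$ the set of the symmetric matrices $Q$ such that $x$ is a global minimizer of~\eqref{model} with $c = -Qx - \nabla r(x)$.
We say that $x$ \emph{admits an eigenvalue test} if there is a symmetric matrix $M(x)$ such that
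\[
G(x) = \{Q \colon Q + M(x) \succeq 0\}.
\]
\end{definition}

A \emph{quadratic} is a polynomial of degree at most two. An \emph{ellipsoid} is a set $E = \{p \le 0\}$, where $p$ is a strictly convex quadratic with negative minimum.

\begin{definition}
A \emph{hinge sum} is a finite sum $q + \sum_j \max\{p_j,0\}$, where $q$ is a quadratic, every $p_j$ is a strictly convex quadratic with negative minimum, and any two of the open sets $\{p_j < 0\}$ are nested or disjoint.
\end{definition}

\begin{theorem}\label{th:main}
For a regularizer $r$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item every point of $\R^n$ admits an eigenvalue test;
\item $r$ is the limit, uniformly on compact sets, of a sequence of hinge sums.
\end{enumerate}
\end{theorem}

For example, the cubic term satisfies~(b), since
\[
\frac 1 3 \sigma \norm s^3 = \frac \sigma 2 \int_0^\infty \max\{\norm s^2 - t^2, 0\}\, dt.
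\]
In general, the centers and the shapes of the ellipsoids may vary, and the ellipsoids need not form a single nested family. For instance, if the finitely many balls with centers $a_j$ and radii $\rho_j$ are disjoint and lie in the unit ball, then
$\max\{\norm s^2 - 1,0\}^3 + \sum_j \max\{\rho_j^2 - \norm{s - a_j}^2, 0\}^3$ also satisfies~(b).

The main task in the proof is to produce ellipsoids from~(a). We begin by describing $G(x)$ line by line. For $d \ne 0$, let
\[
h(x,d,t) := 2 \int_0^1 (1-u)\, d^T \nabla^2 r(x + utd)\, d \; du, \qquad \kappa(x,d) := \min_{t \in \R} h(x,d,t).
\]
For a symmetric matrix $M$, we also set
\[
q_{x,M}(s) := r(x) + \nabla r(x)^T (s-x) + \frac 1 2 (s-x)^T M (s-x).
\]
By Taylor's formula,
\begin{equation}\label{taylor}
r(x+td) - q_{x,M}(x+td) = \frac{t^2} 2 \bigl[h(x,d,t) - d^T M d\bigr].
\end{equation}
The function $h$ is continuous and tends to $+\infty$ as $\abs t \to \infty$, locally uniformly in $(x,d)$. Hence, $\kappa$ is well defined and continuous. Moreover, $\kappa(x,\alpha d) = \alpha^2 \kappa(x,d)$ for $\alpha \ne 0$.

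\begin{lemma}\label{lemma:kappa}
We have $G(x) = \{Q \colon d^T Q d + \kappa(x,d) \ge 0 \text{ for all } d \ne 0\}$.
Further, $x$ admits an eigenvalue test with matrix $M$ if and only if $\kappa(x,d) = d^T M d$ for all $d \ne 0$.
\end{lemma}

\begin{proof}
If $x$ is stationary, then $m(x+td) - m(x) = \frac 1 2 t^2 [d^T Q d + h(x,d,t)]$. This gives the first assertion and the ``if'' part of the second one.

Conversely, let $G(x) = \{Q \colon Q + M \succeq 0\}$. Since $-M \in G(x)$, we have $\kappa(x,d) \ge d^T M d$. Suppose that the inequality is strict for a unit vector $e$.
By continuity, for small $\eta > 0$ and large $K$, the matrix $W := \eta\, ee^T - K(I - ee^T)$ satisfies $d^T W d \le \kappa(x,d) - d^T M d$ for all $d \ne 0$.
Then $-M-W \in G(x)$, that is, $W \preceq 0$, which is false.
\end{proof}

Given a non-empty open set $D \subseteq \R^n \setminus \{0\}$, we denote by $F_D$ the set of the points $x$ such that $\kappa(x,\cdot)$ coincides on $D$ with a quadratic form.
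The entries of a symmetric matrix are linear combinations of the values of its form at finitely many fixed points of $D$. Therefore, $F_D$ is closed and the matrix of the form is continuous on $F_D$.
In particular, the points admitting an eigenvalue test form a closed set, on which
\[
q_x := q_{x,M(x)}
\]
depends continuously on $x$.

A quadratic $q$ is a \emph{minorant} if $q \le r$ on $\R^n$. It is \emph{tangent} to $r$ at $y$ if the two functions have the same value and gradient at $y$.
By the growth of $r$, the \emph{contact set} $\Gamma(q) := \{q = r\}$ is compact for every quadratic $q$.
By~\eqref{taylor} and Lemma~\ref{lemma:kappa}, $q_x$ is the greatest minorant whose contact set contains $x$.

\begin{definition}
A \emph{leaf} is a pair $(E,q)$, where $E$ is an ellipsoid, $q$ is a minorant and $\partial E \subseteq \Gamma(q)$.
\end{definition}

The next lemma is the classical argument for the necessity of~\eqref{classical} and of its trust-region analogue~\cite{gay,more,cartis}.

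\begin{lemma}\label{lemma:leaf}
If $(E,q)$ is a leaf and $x \in E \cap \Gamma(q)$, then $x$ admits an eigenvalue test and $q_x = q$.
\end{lemma}

\begin{proof}
We have $q = q_{x,M}$ with $M = \nabla^2 q$, and $\kappa(x,d) \ge d^T M d$ by~\eqref{taylor}.
For all $d$ outside a hyperplane, the line $x + td$ meets $\partial E$ at some $t \ne 0$, so that equality holds. By continuity, it holds for all $d \ne 0$.
\end{proof}

To go in the other direction, we differentiate $q_x$ with respect to $x$ along a sequence. We allow a restricted set of directions, as this will be needed in Section~\ref{sec:lmi}.

\begin{lemma}\label{lemma:key}
Let $x \in \inte F_D$, let $M$ be the matrix of $\kappa(x,\cdot)$ on $D$, and assume that $N := \nabla^2 r(x) - M \ne 0$. Then, there is a quadratic
\[
p(s) = a^T (s-x) + \frac 1 2 (s-x)^T B (s-x), \qquad a \ne 0,
\]
with the following property. For every $d \in D$ such that $d^T N d \ne 0$ and $a^T d \ne 0$, we have $d^T B d \ne 0$, and $q_{x,M}$ is tangent to $r$ at the point
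\begin{equation}\label{partner}
y(d) := x - 2\, \frac{a^T d}{d^T B d}\, d \ \in \ \{p = 0\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $v$ with $Nv \ne 0$ and let $x_k := x + v/k$. For large $k$, let $M_k$ be the matrix of $\kappa(x_k,\cdot)$ on $D$, and set $q := q_{x,M}$, $q_k := q_{x_k,M_k}$ and $\Delta_k := q_k - q$. Then,
\[
\Delta_k(x_k) = (r-q)(x_k) = O(1/k^2), \qquad \nabla \Delta_k(x_k) = \nabla (r-q)(x_k) = Nv/k + o(1/k).
\]
So, for any fixed norm on the space of quadratics, $k \norm{\Delta_k}$ is bounded away from zero.
Along a subsequence, $\Delta_k/\norm{\Delta_k}$ converges to a nonzero quadratic $p$ with $p(x) = 0$.

Fix $d \in D$ with $d^T N d \ne 0$, and let $t_k$ minimize $h(x_k,d,\cdot)$. Along a further subsequence, $t_k$ converges to a minimizer $t$ of $h(x,d,\cdot)$.
We have $t \ne 0$, because $h(x,d,0) - \kappa(x,d) = d^T N d$.
Let $y_k := x_k + t_k d$ and $y := x + td$. By~\eqref{taylor}, $q_k(y_k) = r(y_k)$ and $q(y) = r(y)$.

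Again by~\eqref{taylor}, $q \le r$ on the open set $x + tD$, which contains $y$. Hence, $q$ is tangent to $r$ at $y$. Similarly, $q_k \le r$ on $x_k + tD$.
For large $k$ we have $y_k \in x + tD$ and $y \in x_k + tD$, so that
\[
\Delta_k(y_k) = (r-q)(y_k) \ge 0, \qquad \Delta_k(y) = (q_k - r)(y) \le 0.
\]
Dividing by $\norm{\Delta_k}$ and taking limits, we get $p(y) = 0$, that is,
\[
a^T d + \frac t 2\, d^T B d = 0.
\]
If $a = 0$, then $d^T B d$ vanishes on a non-empty open set and $p = 0$, a contradiction. The remaining assertions follow from the last equation.
\end{proof}

\begin{proposition}\label{prop:through}
Assume that all the points in a neighborhood of $x$ admit an eigenvalue test and that $\nabla^2 r(x) \ne M(x)$. Then, there is a leaf $(E,q_x)$ with $x \in \partial E$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lemma:key} with $D = \R^n \setminus \{0\}$. For a dense set of directions, $y(d)$ belongs to the compact set $\Gamma(q_x)$. Hence, there is $K$ such that
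\[
\abs{a^T d}\, \norm d \le K \abs{d^T B d} \quad \text{for all } d \in \R^n.
\]
If $B$ is indefinite, then the vectors with $d^T B d = 0$ span $\R^n$ and we get $a = 0$, which is false.
If $Be = 0$ for some $e \ne 0$, then the inequality fails for $d = e + \epsilon a$ and small $\epsilon > 0$.
So $B$ is definite and, changing the sign of $p$ if needed, $E := \{p \le 0\}$ is an ellipsoid.
The points $y(d)$ are dense in $\partial E$, and then $\partial E \subseteq \Gamma(q_x)$.
\end{proof}

We note for later use that, if a quadratic $q$ is tangent to $r$ along $\partial E$ and $a$ is a normal vector to $\partial E$ at $x$, then
\begin{equation}\label{rank_one}
\nabla^2 r(x) - \nabla^2 q = \rho\, aa^T \quad \text{for some } \rho \in \R.
\end{equation}
This is obtained by differentiating $\nabla r - \nabla q = 0$ along $\partial E$.

Next, we show that every point is surrounded by leaves. We call $\partial^2 q/\partial s_1^2$ the \emph{level} of a quadratic $q$, or of a leaf $(E,q)$, and we denote by $\lambda_x$ the level of $q_x$.
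For the cubic regularizer, $\lambda_x = \sigma \norm x$ is the usual multiplier.

\begin{lemma}\label{lemma:around}
Assume that every point admits an eigenvalue test. If $\lambda_x < \alpha < \beta$, then there is a leaf $(E,q)$ with level in $(\alpha,\beta)$ such that $x \in \inte E$.
\end{lemma}

\begin{proof}
Let $e$ be the first coordinate vector, $\psi(t) := r(x+te)$ and $\psi_\lambda(t) := \psi(t) - \frac 1 2 \lambda t^2$. For $u < 0 < v$, the chord of $\psi_\lambda$ between $u$ and $v$ takes at zero the value
\[
L(u,v,\lambda) := \frac{v \psi(u) - u \psi(v)}{v-u} + \frac 1 2 \lambda uv.
\]
Let $\lambda > \lambda_x = \kappa(x,e)$. The tangent line of $\psi_\lambda$ at zero does not lie below $\psi_\lambda$, so the value $F(\lambda)$ at zero of the convex envelope of $\psi_\lambda$ is smaller than $\psi_\lambda(0)$.
As $\psi_\lambda$ grows superlinearly, $F(\lambda)$ is the minimum of $L(\cdot,\cdot,\lambda)$. The minimizers are the pairs $u < 0 < v$ at which the supporting line $\ell$ of the envelope at zero touches $\psi_\lambda$.

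The function $F$ is concave on $(\lambda_x,+\infty)$, and hence continuous. Let $\lambda_0 := (\alpha+\beta)/2$. For large $K$, the minimum of $F(\lambda) + K(\lambda - \lambda_0)^2$ over $[\alpha,\beta]$ is attained at an interior point $\lambda$.
For every corresponding optimal pair, $(u,v,\lambda)$ is a local minimizer of $L + K(\lambda - \lambda_0)^2$.
Stationarity with respect to $\lambda$ determines the product $uv$. Consequently, the nonnegative function $f := \psi_\lambda - \ell$ has exactly two zeros, $u$ and $v$.
Moreover, the Hessian at the local minimizer is positive semidefinite and its $(v,\lambda)$ entry is $u/2 \ne 0$, so that
\[
0 < \frac{\partial^2 L}{\partial v^2} = \frac{-u}{v-u}\, f''(v).
\]

At $y := x + ve$ we have $h(y,e,t) = \lambda + 2f(v+t)/t^2$ for $t \ne 0$. It follows that $\lambda_y = \lambda$ and $e^T [\nabla^2 r(y) - M(y)] e = f''(v) > 0$.
Proposition~\ref{prop:through} gives a leaf $(E,q_y)$ with $y \in \partial E$, and by~\eqref{rank_one} the direction $e$ is not tangent to $\partial E$ at $y$.
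So the line $x + te$ meets $\partial E$ at a second point. Since $(r - q_y)(x+te) = f(t)$, this point is $x + ue$. Therefore, $x \in \inte E$.
\end{proof}

\begin{proposition}\label{prop:family}
Assume that every point admits an eigenvalue test. For all $x \in \R^n$ and $\lambda > \lambda_x$, there is a leaf $(E_x^\lambda, q_x^\lambda)$ of level $\lambda$ with $x \in \inte E_x^\lambda$. Setting $q_x^{\lambda_x} := q_x$, the following properties hold.
\begin{enumerate}[(i)]
\item If $\lambda_x \le \lambda < \mu$, then $q_x^\mu - q_x^\lambda$ is strictly convex and $\Gamma(q_x^\lambda) \subseteq \{q_x^\lambda > q_x^\mu\} \subseteq E_x^\mu$.
\item If $\lambda > \max\{\lambda_x,\lambda_y\}$ and $q_x^\lambda \ne q_y^\lambda$, then $E_x^\lambda \cap E_y^\lambda = \emptyset$.
\item The map $\lambda \mapsto q_x^\lambda$ is continuous on $[\lambda_x,+\infty)$.
\item The values $\lambda \ge \max\{\lambda_x,\lambda_y\}$ such that $q_x^\lambda = q_y^\lambda$ form a non-empty closed half-line.
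\end{enumerate}
\end{proposition}

\begin{proof}
We first make three observations.

First, if $y \in \Gamma(q_x)$, then $q_y = q_x$. Indeed, $q_x \le q_y$ because $q_y$ is the greatest minorant touching at $y$. Hence $x \in \Gamma(q_y)$, and the opposite inequality follows in the same way.

Second, let $(E,q)$ be a leaf and let $y \in E$ with $q_y \ne q$. By Lemma~\ref{lemma:leaf} and the first observation, $q - q_y$ is positive on $\partial E$ and negative on $\Gamma(q_y)$.
On every line through $y$ it has a negative value between two positive ones. Therefore,
\begin{equation}\label{inside}
q - q_y \text{ is strictly convex} \quad \text{and} \quad \Gamma(q_y) \subseteq \{q_y > q\} \subseteq \inte E.
\end{equation}

Third, by Lemma~\ref{lemma:leaf}, two leaves with different quadratics have disjoint boundaries. These boundaries are connected, so either the two ellipsoids are disjoint or one lies in the interior of the other. In the latter case, the outer leaf has the higher level by~\eqref{inside}.

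Now let $\lambda > \lambda_x$. By Lemma~\ref{lemma:around}, there are leaves $(E_k,q_k)$ with $x \in \inte E_k$ whose levels increase strictly to $\lambda$.
The $E_k$ increase and are contained in a leaf of level higher than $\lambda$, so they converge to an ellipsoid $E$.
Every $y \in \partial E$ is a limit of points $y_k \in \partial E_k$, and $q_k = q_{y_k} \to q_y$. Thus, $(E, \lim q_k)$ is a leaf of level $\lambda$.
By the third observation, all the leaves of level $\lambda$ containing $x$ have the same quadratic. This proves existence, point~(ii) and left continuity.
Point~(i) is~\eqref{inside} for the leaf of level $\mu$, with $y = x$ if $\lambda = \lambda_x$ and $y \in \partial E_x^\lambda$ otherwise.

To prove right continuity, let $\mu_k$ decrease strictly to $\lambda \ge \lambda_x$. The sets $E_x^{\mu_k}$ are contained in $E_x^{\mu_1}$. So the quadratics $q_x^{\mu_k}$ are bounded, and each of their limit points has the form $q_y$ and level $\lambda$.
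By~(i), the set $\{q_x^\lambda > q_y\}$ is bounded. Since $q_x^\lambda - q_y$ is affine in the variable $s_1$, this set is empty.
Then $\Gamma(q_x^\lambda) \subseteq \Gamma(q_y)$, and the first observation gives $q_y = q_x^\lambda$.

The set in~(iv) is closed by~(iii). If $q_x^\lambda = q_y^\lambda$ and $\mu > \lambda$, then by~(i) $E_x^\mu$ contains the convex hull of $\Gamma(q_y^\lambda)$, and hence it contains $y$. So $q_x^\mu = q_y^\mu$ by~(ii).
Finally, if $\mu > \lambda_z$ for all $z$ in the segment $[x,y]$, then $\partial E_x^\mu$ does not meet this segment. Again $y \in E_x^\mu$, and the set is non-empty.
\end{proof}

We are now ready to prove the characterization.

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) $\Rightarrow$ (b). It is enough to find, for every non-empty finite set $X$, a hinge sum $g$ such that
\begin{equation}\label{sandwich}
\max_{x \in X} q_x \le g \le r.
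\end{equation}
Indeed, $q_x(s)$ is continuous in $(x,s)$ and $q_s(s) = r(s)$, so we obtain~(b) by taking finer and finer nets of larger and larger balls.

Let $\mu_1 < \dots < \mu_l$ be the numbers $\lambda_x$, for $x \in X$, together with the endpoints of the half-lines of Proposition~\ref{prop:family}(iv), for $x,y \in X$.
Consider the tree whose nodes are the distinct quadratics $q_x^{\mu_i}$, with $x \in X$ and $\mu_i \ge \lambda_x$, where the parent of $q = q_x^{\mu_i}$ is $q^+ := q_x^{\mu_{i+1}}$.
By~(iv), the parent is well defined and there is a single node $q^*$ of level $\mu_l$.
For $q \ne q^*$, let $O(q) := \{q > q^+\}$, which is the interior of an ellipsoid by~(i).

If $q = q_x^{\mu_i}$ and $q^+ \ne q^*$, then
\[
O(q) \subseteq E_x^{\mu_{i+1}} \subseteq O(q^+),
\]
where the second inclusion holds because $O(q^+)$ is convex and contains $\Gamma(q^+)$.

Now take two distinct nodes $q = q_x^{\mu_i}$ and $q' = q_y^{\mu_i}$ of the same level. For $\mu_i < \lambda < \mu_{i+1}$ we still have $q_x^\lambda \ne q_y^\lambda$, so $E_x^\lambda$ and $E_y^\lambda$ are disjoint.
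By~(iii), a point $s \in O(q) \cap O(q')$ would satisfy $q(s) > q_x^\lambda(s)$ and $q'(s) > q_y^\lambda(s)$ for $\lambda$ close to $\mu_{i+1}$. By~(i), it would belong to both ellipsoids. Hence, $O(q) \cap O(q') = \emptyset$.

It follows that the sets $O(q)$ are pairwise nested or disjoint. Since $\max\{-p,0\} = \max\{p,0\} - p$, the function
\[
g := q^* + \sum_{q \ne q^*} \max\{q - q^+, 0\}
\]
is a hinge sum. For a given $s$, the nodes $q$ with $s \in O(q)$ form, together with $q^*$, a path descending from $q^*$. The sum telescopes, so $g(s)$ is the value at $s$ of a node, and $g(s) \le r(s)$.
Keeping only the terms on the path from $q_x$ to $q^*$, we get $g \ge q_x$. This proves~\eqref{sandwich}.

(b) $\Rightarrow$ (a). Let $g_k$ be hinge sums converging to $r$, and let $V$ be an open ball with center $x$ and radius at most one.
We show that its closure $\overline V$ contains a point admitting an eigenvalue test. This is sufficient, since such points form a closed set.

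For fixed $k$, write $g_k = q + \sum_j \max\{p_j,0\}$ and $O_j := \{p_j < 0\}$. Let $O$ be the smallest $O_j$ containing $V$, or $O := \R^n$ if there is none. Define
\[
J := \{j \colon V \not\subseteq O_j\}, \qquad \pi_k := q + \sum_{j \in J} p_j, \qquad C := \overline O \setminus \bigcup_{j \in J} O_j.
\]
For $j \in J$, the set $O_j$ is either contained in $O$ or disjoint from it. Thus, $\pi_k \le g_k$ on $\R^n$, with equality on $C$, and $\partial O \subseteq C$.
The complement of $C$ is a disjoint union of open sets, namely the exterior of $O$ and the maximal sets $O_j \subseteq O$ with $j \in J$.
None of them contains the connected set $V$. So there is a point $z_k \in V \cap C$.

Next, we bound $O$ independently of $k$. Choose $K$ such that $\abs r < K$ on the closed ball of radius $2$ around $x$. Then choose $T > 2$ such that $r > 2K(T+1)^2$ on the sphere $\Sigma$ of radius $T$ around $x$.
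For large $k$, the same inequalities hold for $g_k$.
Suppose that $y \in \Sigma \cap C$, and let $\tau := \norm{y - z_k} \in [1,T+1]$ and $\chi(t) := \pi_k(z_k + t(y - z_k)/\tau)$. We have $\chi(\pm 1) \le K$ and $\chi(0) \ge -K$, so that
\[
g_k(y) = \chi(\tau) = \frac{\tau^2 + \tau} 2 \chi(1) + \frac{\tau^2 - \tau} 2 \chi(-1) - (\tau^2 - 1)\chi(0) \le 2K\tau^2,
\]
a contradiction. Hence, the connected set $\Sigma$ lies in one of the above open sets. It cannot lie in an $O_j$ with $j \in J$, since by convexity $O_j$ would contain $V$.
So it lies in the exterior of $O$, and $\overline O$ is an ellipsoid that contains $V$ and is enclosed by $\Sigma$.

Along a subsequence, these ellipsoids converge to an ellipsoid $E$, and $z_k \to z \in E \cap \overline V$.
The quadratics $\pi_k$ are bounded along it. Otherwise, a limit point of $\pi_k/\norm{\pi_k}$ would be a nonzero quadratic that is nonpositive on $\R^n$ and vanishes on $\partial E$, whereas the zero set of such a quadratic lies in a hyperplane.
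If $\pi$ is a limit point of $\pi_k$, then $(E,\pi)$ is a leaf and $\pi(z) = r(z)$. Lemma~\ref{lemma:leaf} concludes the proof.
\end{proof}

As a first consequence, whenever an eigenvalue test is available everywhere, a non-global stationary point can be improved as in~\cite{cristofari}, with the sphere replaced by a leaf.

\begin{corollary}\label{cor:escape}
Assume that every point admits an eigenvalue test. Let $\bar s$ be a stationary point of~\eqref{model} and let $\gamma := d^T (Q + M(\bar s)) d < 0$. Then, either $d^T \nabla^2 m(\bar s) d = \gamma$, so that $d$ is a direction of negative curvature, or $\bar s$ lies on the boundary of a leaf $(\{p \le 0\}, q_{\bar s})$ and
\[
m(\bar s + td) = m(\bar s) + \frac 1 2 t^2 \gamma < m(\bar s), \qquad t := -2\, \frac{\nabla p(\bar s)^T d}{d^T \nabla^2 p\; d}.
\]
\end{corollary}

\begin{proof}
If the first alternative fails, then $d^T [\nabla^2 r(\bar s) - M(\bar s)] d \ne 0$. Proposition~\ref{prop:through} gives the leaf, and $t \ne 0$ by~\eqref{rank_one}.
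Both $\bar s$ and $\bar s + td$ lie on $\{p = 0\}$, where $r = q_{\bar s}$, and the equality follows from stationarity.
\end{proof}

In the homogeneous case, the class has finitely many parameters. We write $\norm s_B := (s^T B s)^{1/2}$.

\begin{corollary}\label{cor:homogeneous}
Let the regularizer $r$ be positively homogeneous of degree $\beta > 2$. Then, every point admits an eigenvalue test if and only if
\begin{equation}\label{homogeneous}
r(s) = \frac \sigma 2 \int_0^\infty t^{\beta-3} \max\bigl\{\norm s_B^2 - (t - b^T s)^2,\, 0\bigr\}\, dt
\end{equation}
for some $\sigma > 0$, $b \in \R^n$ and $B \succ bb^T$. If $r$ is even, this happens if and only if $r$ is the $\beta$-th power of an ellipsoidal norm.
\end{corollary}

\begin{proof}
Every ellipsoid with the origin in its interior can be written as $E = \{p \le 0\}$, with $p(s) = s^T C s + 2b^T s - 1$ and $C \succ 0$.
Setting $B := C + bb^T$, the quadratic in~\eqref{homogeneous} is $t^2 p(s/t)$, which defines the ellipsoid $tE$.
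So, if~\eqref{homogeneous} holds, then $\tau E$ and $\frac \sigma 2 \int_0^\tau t^{\beta-1} p(s/t)\, dt$ form a leaf for every $\tau > 0$.
By Lemma~\ref{lemma:leaf}, every nonzero point admits an eigenvalue test, and so does the origin by closedness.

Conversely, Lemma~\ref{lemma:around} gives a leaf $(E,q)$ with $0 \in \inte E$. By Euler's identity, the quadratic $\beta q - s^T \nabla q$ vanishes on $\partial E$, and so it equals $\frac \sigma 2 p$ for some $\sigma$. Comparing the terms of the same degree, we get
\[
q(s) = \frac \sigma 2 \Bigl(\frac{s^T C s}{\beta-2} + \frac{2b^T s}{\beta-1} - \frac 1 \beta\Bigr) = \frac \sigma 2 \int_0^1 t^{\beta-1} p(s/t)\, dt.
\]
Hence,~\eqref{homogeneous} holds on $\partial E$, and everywhere by homogeneity. The growth of $r$ gives $\sigma > 0$.
Finally, \eqref{homogeneous} implies that $r(s) > r(-s)$ whenever $b^T s > 0$. So, for even $r$, we have $b = 0$ and $r$ is a multiple of $\norm s_B^\beta$.
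\end{proof}

\begin{remark}\label{rem:cubic}
For $\beta = 3$, formula~\eqref{homogeneous} becomes
\[
r(s) = \frac \sigma 3 \norm s_B^3 + \frac \sigma 2 (b^T s) \norm s_B^2 - \frac \sigma 6 (b^T s)^3,
\]
and a stationary point $\bar s$ is a global minimizer if and only if
\[
Q + \sigma \bigl(\norm{\bar s}_B + b^T \bar s\bigr)(B - bb^T) \succeq 0.
\]
For $B = I$ and $b = 0$ we recover~\eqref{classical}, while for $b \ne 0$ the model contains a nonzero third-order tensor.
On the other hand, $\sum_i \abs{s_i}^3$ and the block-separable cubic regularizers with at least two blocks do not belong to the class.
\end{remark}

\section{Extension to general linear matrix inequalities}\label{sec:lmi}
When a regularizer is excluded by Theorem~\ref{th:main}, one may look for a richer condition, involving a bordered matrix, several matrices, or additional linear and second-order cone inequalities. The next definition covers all these possibilities.

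\begin{definition}
We say that $x$ \emph{admits an LMI test} if there is an affine map $A$, from the symmetric $n \times n$ matrices to the symmetric matrices of some order $k$, such that
\[
G(x) = \{Q \colon A(Q) \succeq 0\}.
\]
\end{definition}

Both $k$ and $A$ may depend on $x$ in an arbitrary way. Affine dependence on $c$ is included, since $c$ is an affine function of $Q$ at a given stationary point.

\begin{theorem}\label{th:lmi}
Let the regularizer $r$ be real analytic on $\R^n \setminus \{0\}$ and let $U \subseteq \R^n$ be open. If every point of $U$ admits an LMI test, then every point of $U$ admits an eigenvalue test.
In particular, every point of $\R^n$ admits an LMI test if and only if $r$ is a locally uniform limit of hinge sums.
\end{theorem}

We first need a lemma concerning a single point, which does not require analyticity. Its proof uses the standard relation between the faces of a spectrahedron and the kernels of $A(Q)$~\cite{ramana}.

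\begin{lemma}\label{lemma:pieces}
If $x$ admits an LMI test, then there are finitely many symmetric matrices $M_j$ such that, for every $d \ne 0$, $\kappa(x,d) = d^T M_j d$ for some $j$.
Consequently, every non-empty open subset of $\R^n \setminus \{0\}$ contains an open ball $D$ such that $x \in F_D$.
\end{lemma}

\begin{proof}
We omit $x$ from the notation and use the following fact twice. Let $\mathcal A$ be an affine space of matrices, let $G$ contain a neighborhood of $Q'$ in $\mathcal A$, and let $A(Q')v = 0$. Then, $A(Q)v = 0$ for all $Q \in \mathcal A$.
Indeed, the affine function $v^T A(Q) v$ has a local minimum with value zero at $Q'$, so it vanishes on $\mathcal A$. Thus $A(Q)v = 0$ near $Q'$, where $A(Q) \succeq 0$, and then on all of $\mathcal A$.

A large multiple $Q_0$ of the identity is an interior point of $G$. By the above fact, the kernel of $A(Q_0)$ is contained in the kernel of every $A(Q)$. Removing it and applying a congruence, we can assume that $A(Q_0) = I$.

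Call a unit vector $d$ \emph{active} if $d^T Q_d d + \kappa(d) = 0$ for some $Q_d \in G$. Active vectors are dense in the unit sphere.
To see this, fix a unit vector $e$ and let $d$ minimize $\kappa(d) - K(e^T d)^2$ on the sphere, with value $\nu$ and $e^T d \ge 0$. Then $d$ is active, with $Q_d = -Kee^T - \nu I$, and $d \to e$ as $K \to +\infty$.

For an active $d$, let
\[
w_d := Q_d d, \qquad \mathcal A_d := \{Q \colon Qd = w_d\}, \qquad Q' := Q_d + I - dd^T.
\]
The matrices $Q \in \mathcal A_d$ close to $Q'$ satisfy $Q \succeq Q_d$, and so they belong to $G$. On the other hand, $Q' - \epsilon I \notin G$ for $\epsilon > 0$, so that $A(Q')$ is singular.
Hence, there is a unit vector $v_d \in \R^k$ such that $A(Q)v_d = 0$ on $\mathcal A_d$. We claim that, for all active $d$ and $e$,
\begin{equation}\label{dichotomy}
e^T w_d = d^T w_e \quad \text{or} \quad v_e^T v_d = 0.
\end{equation}
Suppose that $e^T w_d \ne d^T w_e$. Since $d^T w_d = -\kappa(d)$ and $\kappa$ is even, $d$ and $e$ are linearly independent.
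The affine spaces $\mathcal A_d$ and $\mathcal A_e$ are parallel to $\{W \colon Wd = 0\}$ and $\{W \colon We = 0\}$.
Writing the bilinear forms in a basis that starts with $d$ and $e$, we see that the sum of these two subspaces is the hyperplane $\{W \colon e^T W d = 0\}$.
The functional $Q \mapsto e^T Q d$ takes different values on $\mathcal A_d$ and $\mathcal A_e$. So the affine hull of $\mathcal A_d \cup \mathcal A_e$ is the whole space of symmetric matrices.
The affine function $v_e^T A(Q) v_d$ vanishes on this union, and hence at $Q_0$. This proves~\eqref{dichotomy}.

Now partition the unit sphere of $\R^k$ into finitely many sets of diameter less than one, and group the active vectors $d$ according to the set containing $v_d$.
By~\eqref{dichotomy}, $e^T w_d = d^T w_e$ within each group.
Let $e_1,\dots,e_l$ be a maximal linearly independent subset of a group. For every $d = \sum_i \alpha_i e_i$ in that group,
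\[
-\kappa(d) = d^T w_d = \sum_i \alpha_i\, e_i^T w_d = \sum_i \alpha_i\, d^T w_{e_i} = \sum_{i,j} \alpha_i \alpha_j\, e_j^T w_{e_i}.
\]
Thus, $\kappa$ coincides on each group with a quadratic form. The first assertion follows by density, continuity and homogeneity.
The second one holds because a non-empty open set cannot be covered by finitely many nowhere dense sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lmi}]
Let $\mathcal D$ be the family of the open balls in $\R^n \setminus \{0\}$ with rational center and radius. The boundaries of the closed sets $F_D$, $D \in \mathcal D$, are nowhere dense.
The same is true for $\{0\} \cup \{x \ne 0 \colon \nabla^3 r(x) = 0\}$, since $r$ is analytic on the connected set $\R^n \setminus \{0\}$ and is not a quadratic.
By Baire's theorem, the points of $U$ outside all these sets are dense in $U$. By closedness, it is enough to prove that such a point $x$ admits an eigenvalue test. We proceed in two steps.

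\emph{Step 1: every quadratic piece of $\kappa(x,\cdot)$ comes from a whole ellipsoid.}
Let $D \in \mathcal D$ be such that $x \in F_D$, and hence $x \in \inte F_D$. Let $M$ be the corresponding matrix, $q := q_{x,M}$ and $N := \nabla^2 r(x) - M$.
If $N = 0$, then $t = 0$ minimizes $h(x,d,\cdot)$ for all $d \in D$. Its derivative at zero is $\frac 1 3 \nabla^3 r(x)[d]^3$, so we would have $\nabla^3 r(x) = 0$. Therefore, $N \ne 0$ and Lemma~\ref{lemma:key} provides $p$, $a$ and $B$.

Fix $d_0 \in D$ with $d_0^T N d_0 \ne 0$ and $a^T d_0 \ne 0$, and let $\Pi$ be any two-dimensional plane containing $x$ and $x + d_0$.
As $d$ varies among the directions of $\Pi$ close to $d_0$, the points~\eqref{partner} describe an arc of the conic $\Pi \cap \{p = 0\}$, along which $q$ is tangent to $r$.

Suppose that this conic is not an ellipse. Then, a subarc avoiding the origin lies on a line, a parabola or a branch of a hyperbola. After removing the origin from such a curve, every connected component is still unbounded.
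By the identity theorem, $r = q$ on one of these components, contradicting the compactness of $\Gamma(q)$.

So the conic is an ellipse, which remains connected when the origin is removed. Applying the identity theorem to $r - q$ and $\nabla r - \nabla q$, and using continuity, we get that $q$ is tangent to $r$ along the whole ellipse.
As $\Pi$ is arbitrary, $B$ is definite, $\{p = 0\}$ is the boundary of an ellipsoid $E$, and $q$ is tangent to $r$ along $\partial E$.
Every non-tangent line through $x$ meets $\partial E$ again. From~\eqref{taylor}, continuity and~\eqref{rank_one}, we obtain
\begin{equation}\label{upper}
\kappa(x,d) \le d^T M d \ \text{ for all } d \ne 0, \qquad N = \rho\, aa^T, \quad \rho \ne 0.
\end{equation}

\emph{Step 2: there is only one piece.}
Apply Step~1 to two balls $D_1$ and $D_2$, and index the resulting objects accordingly. Then,
\[
M_1 - M_2 = \rho_2\, a_2 a_2^T - \rho_1\, a_1 a_1^T.
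\]
Suppose that $a_1$ and $a_2$ are linearly independent. The connected set $\partial E_1 \setminus \{x\}$ has points on both sides of $\partial E_2$, so it contains a point $y \in \partial E_2$.
The gradients of $q_1$ and $q_2$ agree at $x$ and at $y$, and then $(M_1 - M_2)(y-x) = 0$.
This gives $a_1^T (y-x) = 0$, which is impossible because the tangent hyperplane meets $E_1$ only at $x$.

Hence, $a_1$ and $a_2$ are parallel and $M_1 - M_2$ is semidefinite, say $M_1 \preceq M_2$. By~\eqref{upper},
\[
d^T M_2 d = \kappa(x,d) \le d^T M_1 d \le d^T M_2 d \quad \text{for all } d \in D_2,
\]
so that $M_1 = M_2$. We have shown that all the balls $D \in \mathcal D$ with $x \in F_D$ give the same matrix.
Their union is dense by Lemma~\ref{lemma:pieces}. So $\kappa(x,\cdot)$ is a quadratic form, and Lemma~\ref{lemma:kappa} applies.
The last assertion of the theorem follows from Theorem~\ref{th:main}.
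\end{proof}

For polynomials, all the freedom in the centers and shapes of the ellipsoids disappears.

\begin{corollary}\label{cor:polynomial}
Let the regularizer $r$ be a polynomial. If all the points of a non-empty open set admit an LMI test, then
\begin{equation}\label{radial}
r(s) = \varphi\bigl(\norm{s - s_0}_B^2\bigr) + q(s)
\end{equation}
for some univariate polynomial $\varphi$, some quadratic $q$, $s_0 \in \R^n$ and $B \succ 0$.
Moreover, all the points of $\R^n$ admit an LMI test if and only if~\eqref{radial} holds with $\varphi$ convex on $[0,+\infty)$.
\end{corollary}

\begin{proof}
We recall that every polynomial can be written uniquely as a finite sum $\sum_\alpha \varphi_\alpha(\norm s^2) Y_\alpha(s)$, where the $\varphi_\alpha$ are univariate polynomials and $\{Y_\alpha\}$ is a fixed homogeneous basis of the harmonic polynomials, and that the $Y_\alpha$ are linearly independent on every sphere centered at the origin~\cite[Chapter~5]{axler}.
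In particular, after an affine change of variables, we see that a polynomial vanishing on the boundary of an ellipsoid $\{p \le 0\}$ is divisible by $p$.

By Theorem~\ref{th:lmi}, the points of the open set admit an eigenvalue test. As in Step~1, those with $\nabla^3 r(x) \ne 0$ satisfy $\nabla^2 r(x) \ne M(x)$, and by Proposition~\ref{prop:through} they lie on boundaries of leaves.
Contact sets are nowhere dense, so there are infinitely many leaves $(\{p_i \le 0\}, q_i)$ with distinct quadratics $q_i$. By tangency,
\[
r - q_i = p_i^2 u_i
\]
for some polynomials $u_i$. Thus, the quadratic part of $p_i$ divides the leading form of $r$, which has finitely many factors up to scaling.
Keeping infinitely many leaves and changing the variables linearly, we can assume that every $p_i$ has quadratic part $\norm s^2$.

Suppose that two of these spheres, say the first two, have different centers. Then $\ell := p_1 - p_2$ is a non-constant affine function.
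On the hyperplane $\{\ell = 0\}$, the quadratic $q_1 - q_2 = p_2^2 u_2 - p_1^2 u_1$ is divisible by $p_1^2$, and its gradient is divisible by $p_1$.
By comparing degrees, both vanish there, so that $q_1 - q_2 = \gamma \ell^2$.
But $q_1 \ge q_2$ on the first sphere and $q_1 \le q_2$ on the second one. Hence $\gamma = 0$, a contradiction.

After a translation, we then have $p_i = \norm s^2 - \tau_i$, where the $\tau_i$ are distinct by Lemma~\ref{lemma:leaf}. Let $\varphi_\alpha$ be the coefficient of a non-constant $Y_\alpha$ in $r$.
The corresponding coefficient in $q_i$ is a constant, which is zero if $\deg Y_\alpha > 2$, and the difference of the two coefficients has a multiple root at $\tau_i$.
So $\varphi_\alpha'$ has infinitely many roots and $\varphi_\alpha$ equals that constant. This proves~\eqref{radial}.

For the last assertion, we can assume that $r(s) = \varphi(\norm s^2)$, where $\deg \varphi \ge 2$. If $\varphi$ is convex on $[0,+\infty)$, then its tangent lines give a leaf through every nonzero point, and Lemma~\ref{lemma:leaf} and closedness apply.

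Conversely, if all the points admit an LMI test, then the boundaries of the leaves are dense in $\R^n$. On the boundary of a leaf $(E,q)$ we have $2\varphi'(\norm s^2)s = \nabla q(s)$.
If $\norm s^2$ is not constant on $\partial E$, then each of its intermediate values $\tau$ is taken at two distinct points, whose difference is an eigenvector of $\nabla^2 q$ with eigenvalue $2\varphi'(\tau)$. This is impossible, because $\varphi'$ is not constant.
So $\partial E$ is a sphere $\{\norm s^2 = \tau\}$, and tangency gives $q(s) = \varphi(\tau) + \varphi'(\tau)(\norm s^2 - \tau)$.
Thus, $\varphi$ lies above its tangent at $\tau$ on $[0,+\infty)$ for a dense set of values of $\tau$, and it is convex there.
\end{proof}

\begin{remark}
For the third-order model of~\cite{zhu}, where $r(s) = \frac 1 6 T[s]^3 + \frac \sigma 4 \norm s^4$, a single point is enough. A direct computation gives
\[
\kappa(x,d) = d^T \nabla^2 r(x) d - \frac{\bigl(T[d]^3 + 6\sigma (x^T d) \norm d^2\bigr)^2}{18 \sigma \norm d^4}.
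\]
If $x$ admits an LMI test, then by Lemma~\ref{lemma:pieces} the fraction is a polynomial. As $\norm d^2$ is irreducible over the reals, $T[d]^3 = (b^T d) \norm d^2$ for some $b$.
For every other tensor and every fixed $\sigma > 0$, no point admits an LMI test.
This is consistent with~\cite{zhu}, where the two conditions coincide only under a relation between $\sigma$ and the data.
\end{remark}

We end this section with an algorithmic consequence for the regularizers generated by one nested family, such as those of Corollary~\ref{cor:homogeneous} and Remark~\ref{rem:cubic}.
Let $r = \int_0^\infty \max\{p_t,0\}\, dt$, where the strictly convex quadratics $p_t$ have coefficients that are integrable on bounded intervals, and the ellipsoids $E_t := \{p_t \le 0\}$ satisfy $E_t \subseteq \inte E_{t'}$ for $t < t'$.
Then $E_\tau$ and $q^\tau := \int_0^\tau p_t\, dt$ form a leaf. Let $m_\tau$ be the quadratic obtained from $m$ by replacing $r$ with $q^\tau$.

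\begin{proposition}\label{prop:bisection}
In the above setting, let $s^* \in \partial E_{\tau^*}$ be a global minimizer of~\eqref{model}. Then, $\tau > \tau^*$ if and only if $m_\tau$ is strictly convex and its minimizer lies in $\inte E_\tau$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lemma:leaf}, $m_{\tau^*}$ is convex and is minimized by $s^*$. This settles the case $\tau = \tau^*$. Otherwise, let $P := q^\tau - q^{\tau^*} = m_\tau - m_{\tau^*}$.
If $\hat s$ minimizes $m_\tau$, then adding the two optimality inequalities gives $P(\hat s) \le P(s^*) < 0$.
For $\tau > \tau^*$, $P$ is strictly convex and is nonnegative outside $\inte E_\tau$, so $m_\tau$ is strictly convex and $\hat s \in \inte E_\tau$.
For $\tau < \tau^*$, $P$ is nonnegative on $E_\tau$, so $\hat s \notin E_\tau$.
\end{proof}

The leaf containing the global minimizer can therefore be located by bisection, with one Cholesky factorization per step, as in the classical cubic model.

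\section{Conclusions}\label{sec:conclusions}
We have determined how far the global optimality condition of cubic regularization extends among twice continuously differentiable regularizers with superquadratic growth in dimension at least two.
A necessary and sufficient condition $Q + M(\bar s) \succeq 0$ exists everywhere exactly for the limits of hinge sums. In that case, a non-global stationary point either has a direction of negative curvature or is improved by a reflection along an ellipsoid.
For regularizers that are analytic outside the origin, linear matrix inequalities of larger size lead to the same class.

Two questions are not settled here. We do not know whether Theorem~\ref{th:lmi} remains true without analyticity, which we used to extend pieces of quadrics to whole ellipsoids.
Moreover, our results do not cover matrix inequalities with auxiliary variables that are not determined by the stationary point, such as those arising from sums of squares.

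\end{document}
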